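\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\DT}{\mathrm{\Delta}t}
\newcommand{\eps}{\varepsilon}

\title{A sharp $h^{4/5}$ time step restriction for Newton's method
at a linearly degenerate diffusion front in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the backward Euler scheme for $u_t=(D(u)u_x)_x$ on an interval, with three-point differences and arithmetic averaging of $D$. Donatelli, Semplice and Serra-Capizzano proved that Newton's method, started from the previous time level, converges when $\DT\le Ch$. We determine how far this restriction can be relaxed for nonnegative Lipschitz data, assuming that $D(0)=0$ and that $D'$ is Lipschitz and lies between two positive constants. If $h^2/c\le\DT\le ch^{4/5}$, with $c$ small, the exact undamped iterates are nonnegative and converge. The exponent $4/5$ is optimal in this class. Indeed, if $D$ is also $C^2$ near $0$ with $D''(0)<0$, then for small $h$ and every $\DT\in[C_*h^{4/5},1]$ there is a truncated parabola for which three nonnegative iterates are followed by a linear system with no solution. The obstruction is caused by the averaging and disappears if the Kirchhoff flux is used.

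\medskip\noindent{\bf AMS SC: 65H10, 65M06, 65M22 (35K65)}
\end{abstract}

\section{Introduction}

We study the equation
\begin{equation}\label{pde}
u_t=(D(u)u_x)_x,\qquad 0<x<1,
\end{equation}
with homogeneous Dirichlet conditions, where $D\ge0$ and $D(0)=0$. The model case is the porous medium equation, $D(u)=mu^{m-1}$, whose solutions have fronts travelling at finite speed (V\'azquez, 2007). When $D'(0)>0$, as in groundwater flow, a moving front is a corner of the solution. Lipschitz continuity is then the natural regularity to assume.

The backward Euler method needs no restriction on the time step, but the solver for the resulting nonlinear system may need one. Donatelli, Semplice and Serra-Capizzano (2009) combined it with finite differences in which $D$ is averaged arithmetically. Using the Kantorovich theorem, they showed that Newton's method converges for $\DT\le Ch$ (their Theorem 2.7). The underlying bound on the inverse Jacobian is proved for data with a Lipschitz derivative, and the extension to Lipschitz data is indicated in their Remark 2.4. This restriction fixes the regime in which they then analyse preconditioners and multigrid.

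Other sufficient conditions that couple the time step to the mesh are given by Radu et al.\ (2006) for regularized mixed methods. Such conditions have motivated changes of unknown (Brenner and Canc\`es, 2017) and stabilized linearizations (Smeets et al., 2024; Javed et al., 2025, 2026). Global convergence is known for nested or preconditioned Newton methods on systems with a diagonal nonlinearity and an M-matrix (Casulli and Zanolli, 2010; Brenner, 2024), a structure that the arithmetic mean destroys. For the averaged scheme at a moving front, we know of no convergence result beyond $\DT=O(h)$ and no proof that a restriction is necessary.

In this paper we find the sharp restriction under the hypothesis
\begin{equation}\tag{H}
D\in C^1([0,\infty)),\quad D(0)=0,\quad 0<d_0\le D'\le d_1,\quad |D'(a)-D'(b)|\le d_2|a-b|.
\end{equation}
Theorem \ref{conv} gives convergence for every nonnegative datum with Lipschitz constant $L$ when $h^2/c\le\DT\le ch^{4/5}$. The lower limit only excludes steps of the size used by explicit methods. Theorem \ref{break} shows that, if $D$ is $C^2$ near $0$ and $D''(0)<0$, the iteration breaks down for some such datum whenever $h$ is small and $C_*h^{4/5}\le\DT\le1$. An example is $D(u)=u+u/(1+u)$ with $L=1$, for which $C_*=4^{1/5}$. Both theorems concern one time step, with undamped iterations and exact linear solves.

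The exponent has a simple explanation. A Newton step enlarges the support by at most one node at each front, as happens in policy iteration and active set methods (Reisinger and Witte, 2012; Papadopoulos and Hinterm\"uller, 2026). The mass that should cross the front therefore piles up in a travelling peak of height $\DT^2/h$. Across this peak the arithmetic mean commits an error of order $(\DT^2/h)^3$ in $\int D(u)\,du$, while the potential difference that carries the peak is of order $h\DT$. The two are comparable when $\DT^5\approx h^4$.

Section \ref{sec2} describes the scheme and rewrites the iteration in terms of potentials. Section \ref{sec3} proves convergence and Section \ref{sec4} constructs the breakdown. Section \ref{sec5} lists the questions that remain.

\section{The numerical method}\label{sec2}

\subsection{Finite difference discretization}

Let $h=1/(N+1)$ and $x_j=jh$ for $j=0,\dots,N+1$. The unknowns vanish at the two boundary nodes. We write $k\sim j$ if $|k-j|=1$, and $\Delta y_j=y_{j-1}-2y_j+y_{j+1}$. One time step consists in solving $F(u)=0$, where
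\[
F_j(u)=u_j-u^{n-1}_j+\frac{\DT}{h^2}\sum_{k\sim j}Q(u_j,u_k),\qquad
Q(a,b)=\frac{D(a)+D(b)}2\,(a-b).
\]
Newton's method starts from $u^{n-1}$, and derivatives at $0$ are right derivatives. We assume that
\begin{equation}\label{data}
u^{n-1}\ge0,\qquad u^{n-1}_0=u^{n-1}_{N+1}=0,\qquad |u^{n-1}_{j+1}-u^{n-1}_j|\le Lh .
\end{equation}

It is convenient to rescale. Put
\[
\eps=h^2/\DT,\qquad \nu=\max\{1,L\DT/h\},\qquad U=u/\eps,\qquad f=u^{n-1}/\eps,
\]
and replace $D$ by $U\mapsto D(\eps U)/\eps$, keeping the letters $D$, $Q$ and $F$. Then
\[
F_j(U)=U_j-f_j+\sum_{k\sim j}Q(U_j,U_k),\qquad |f_{j+1}-f_j|\le\nu,\qquad 0\le f\le L/\eps .
\]
We still have $d_0\le D'\le d_1$, but now $|D''|\le d_2\eps$. The decisive parameter is
\[
\eps\nu^6=\max\{h^2/\DT,\ L^6\DT^5/h^4\}.
\]
We use the weight $w=f+\nu^2$. Unless stated otherwise, $C$ denotes constants that depend only on $d_0,d_1,d_2,L$.

Let $\Phi(a)=\int_0^aD$. The error formula for the trapezoidal rule gives
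\begin{equation}\label{trap}
Q(a,b)=\Phi(a)-\Phi(b)+T(a,b),\qquad T(a,b)=\frac12\int_b^a(a-t)(t-b)D''(t)\,dt .
\end{equation}
Consequently
\begin{equation}\label{Tb}
|T|\le C\eps|a-b|^3,\qquad |\nabla T|\le C\eps|a-b|^2,
\end{equation}
and $\nabla T$ has Lipschitz constant $C\eps M$ on the convex set $\{a,b\ge0:|a-b|\le M\}$. We write $T_{jk}(U)=T(U_j,U_k)$, and $T'_{jk}(U)$ for the derivative with respect to $U$.

\subsection{The Newton iteration and its potentials}

The Jacobian $J=F'(U)$ is given by
\begin{equation}\label{jac}
(Jv)_j=v_j+\sum_{k\sim j}(\alpha_{jk}v_j-\alpha_{kj}v_k),\qquad
\alpha_{jk}=D(U_j)+\partial_1T(U_j,U_k).
\end{equation}
Any matrix of this form with all $\alpha_{jk}\ge-1/8$ is diagonally dominant by columns, with margin $1/2$. Its inverse therefore has $l^1$ norm at most $2$.

Let $U^0=f,U^1,\dots$ be the iterates. Put $U^{-1}=0$ and $\delta^s=U^{s+1}-U^s$, and for $s\ge-1$ define
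\[
\phi^{s+1}=\Phi(U^s)+D(U^s)\delta^s,\qquad
E^{s+1}_{jk}=T_{jk}(U^s)+T'_{jk}(U^s)\delta^s .
\]
Thus $\phi^0=0$ and $E^0=0$. The linearized potential $\phi$ is the second unknown in the split formulation of Smeets et al.\ (2024). The Newton equations read
\begin{equation}\label{cons}
U^s_j=f_j-\sum_{k\sim j}q^s_{jk},\qquad q^s_{jk}=\phi^s_j-\phi^s_k+E^s_{jk}.
\end{equation}
As long as the iterates are nonnegative, the defect $\sigma^s=\Phi(U^s)-\phi^s$ satisfies
\begin{equation}\label{sig}
\tfrac12d_0(\delta^{s-1})^2\le\sigma^s\le\tfrac12d_1(\delta^{s-1})^2 .
\end{equation}
Fix $s\ge0$ and set $a=D(U^s)$, $\psi=\phi^{s+1}-\phi^s$ and $e=E^{s+1}-E^s$. Dropping the index $s$, we have
\begin{equation}\label{inc}
\psi=\sigma+a\delta,\qquad \delta_j=\Delta\psi_j-\sum_{k\sim j}e_{jk}.
\end{equation}
Finally, at nodes where $U=U^s$ is positive,
\begin{equation}\label{heron}
U^{s+1}=U-\frac{\Phi(U)}{D(U)}+\frac{\phi^{s+1}}{D(U)},\qquad
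U-\frac{\Phi(U)}{D(U)}\ge\frac{d_0}{2d_1}U .
\end{equation}

\begin{remark}\label{kirch}\rm
If $Q$ is replaced by the Kirchhoff flux $\Phi(a)-\Phi(b)$, Newton's method converges for every $\DT$ and every $f\ge0$. Indeed $E=0$, so \eqref{inc} becomes $(I-a\Delta)\psi=\sigma$, and $\psi\ge\sigma/(1+2a)\ge0$ by the maximum principle. Hence $\phi^{s+1}\ge0$, and $U^{s+1}\ge0$ follows from \eqref{heron} where $U^s>0$ and from \eqref{cons} elsewhere. At a maximum of $\phi^s$ we have $U^s\le f$, so $\phi^s\le\Phi(\max f)$. Thus $\phi^s$ and $U^s=f+\Delta\phi^s$ converge, and $F(U^s)=-\Delta\sigma^s\to0$.

This is the classical argument for monotone Newton iterations (Ortega and Rheinboldt, 1970, Section 13.3), applied to $\phi\mapsto\phi-\Phi(f+\Delta\phi)$. For $D(u)=2u$ the two fluxes coincide. The loss of convergence that Donatelli et al.\ (2009) observed for this $D$ beyond $\DT=5h$ is therefore not a property of the exact iteration.
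\end{remark}

\section{Convergence for time steps of order $h^{4/5}$}\label{sec3}

\subsection{Auxiliary results}

The Jacobian of the averaged scheme need not be an M-matrix. The first lemma shows that the potentials increase nevertheless, provided that $e$ is small in a suitable sense.

\begin{lemma}\label{pos}
Let $a\ge0$, $\sigma\ge0$, $\psi$ and $\delta$ vanish at the boundary and satisfy \eqref{inc}, with $e_{kj}=-e_{jk}$. Assume that, for some $P\ge1$ and all $k\sim j$,
\[
|a_j-a_k|\le P,\qquad a_j\le P^2,\qquad
|e_{jk}|\le\zeta(|\psi_j|+|\psi_k|+\sigma_j+\sigma_k),
\]
where $\zeta P\le1/100$. Then $\psi\ge\sigma/(2+6a)$.
\end{lemma}

\begin{proof}
Distributing $e_{jk}$ among the four terms of its bound, we can write
\[
\psi_j-\psi_k+e_{jk}=\pi_{jk}-\pi_{kj},\qquad
\pi_{jk}=(1+b_{jk})\psi_j+c_{jk}\sigma_j,\qquad |b_{jk}|,|c_{jk}|\le\zeta .
\]
Fix an interior node $i$, and let $H$ and $G=aH$ solve
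\begin{equation}\label{green}
H_j+\sum_{k\sim j}(1+b_{jk})(G_j-G_k)=\mathbf 1_{\{j=i\}},\qquad 1\le j\le N .
\end{equation}
On $\{a>0\}$ this is a system for $G$ with a strictly diagonally dominant M-matrix. At the other nodes it is a formula for $H_j$. So the solution exists and $H\ge0$. Multiplying \eqref{green} by $\psi_j$, summing and using \eqref{inc}, we obtain
\begin{equation}\label{rep}
\psi_i=\sum_j\sigma_j\Big[H_j-\sum_{k\sim j}c_{jk}(G_j-G_k)\Big].
\end{equation}

We claim that $G_j-G_k\le12PH_j$ for $k\sim j$. If $a_j\le2P$, this follows from $G_k\ge0$. Otherwise let $r=\lfloor a_j/(2P)\rfloor$, so that $a_j/(4P)\le r\le P/2$. For $|l-j|\le r$ we have $a_l\ge a_j/2$, and in particular these nodes are interior. By symmetry take $k=j+1$. Put $\Gamma_l=G_l-G_{l+1}$ and suppose that $\Gamma_j>12PH_j$. If $\Gamma_j,\dots,\Gamma_{l-1}>0$ and $l\le j+r$, then $H_l\le2H_j$, and \eqref{green} gives
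\[
\Gamma_l\ge(1-2\zeta)\Gamma_{l-1}-4H_j .
\]
By induction $\Gamma_l\ge\frac12\Gamma_j-2PH_j>4PH_j$ for $j\le l\le j+r$. Hence $G_j\ge G_j-G_{j+r}>4PrH_j\ge G_j$, a contradiction.

The claim and \eqref{green} also give $G_k-G_j\le14PH_j$. The bracket in \eqref{rep} is therefore at least $H_j/2$. Finally, \eqref{green} at $j=i$ gives $1\le(1+3a_i)H_i$.
\end{proof}

The second lemma is a weighted maximum principle. We write $v_+=\max\{v,0\}$.

\begin{lemma}\label{bar}
Let $y$ vanish at the boundary, let $q_{kj}=-q_{jk}$, and put $v_j=-\sum_{k\sim j}q_{jk}$. Assume that
\[
|q_{j,j+1}-(y_j-y_{j+1})|\le B\nu w_j,\qquad y\le B(wv_++v_+^2),
\]
the latter at the interior nodes. Then $y\le C_B\,\nu w^{3/2}$, where $C_B$ depends only on $B$.
\end{lemma}

\begin{proof}
Fix $i$ and put $W=w_i$ and $\kappa=\nu/\sqrt W\le1$. Define $Y$ by $Y_i=y_i$ and $Y_j-Y_k=q_{jk}$, so that $\Delta Y=v$. Let $j$ maximize $Y_j-\gamma\kappa(j-i)^4$, where $\gamma=1/(288B)$, and put $r=|j-i|/\sqrt W$.

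Between $i$ and $j$ we have $w\le W(1+r)$, whence $|Y_j-y_j|\le B\kappa W^2r(1+r)$. Either $j$ is a boundary node, or
\[
v_j\le\gamma\kappa\big(12(j-i)^2+2\big)\le12\gamma\kappa W(1+r^2).
\]
In both cases $y_i\le Y_j-\gamma\kappa W^2r^4$ gives
\[
y_i\le\kappa W^2\big[Br(1+r)+12B\gamma(1+r)(1+r^2)+\tfrac12\gamma(1+r^2)^2-\gamma r^4\big].
\]
The bracket is bounded above, and $\kappa W^2=\nu W^{3/2}$.
\end{proof}

\subsection{The convergence theorem}

\begin{theorem}\label{conv}
Assume {\rm(H)} and \eqref{data}. There is $c>0$, depending only on $d_0,d_1,d_2,L$, such that for
\[
h^2/c\le\DT\le c\,h^{4/5}
\]
all Newton iterates exist and are nonnegative. They converge, ultimately quadratically, to a nonnegative solution of $F(u)=0$.
\end{theorem}

\begin{proof}
We choose constants $C_0$, $C_1$, $K$, $A$ in this order, and then take $c$ small. With $M=A\nu^3$, the quantity $\eps M^2=A^2\eps\nu^6$ is then as small as we please. The constants $C$ do not depend on $K$ or $A$, while $C_K$ may depend on $K$.

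Call a node \emph{high} if $f_j\ge K\nu^2$ and \emph{low} if $f_j\le(K+2)\nu^2$. If a node is not high, all nodes within distance two of it are low. In particular, two neighbours are both high or both low. We prove by induction:
\begin{itemize}
\item[(I1)] $U^s\ge0$ and $\phi^s\ge0$; if $s\ge1$, also $|\phi^s-\Phi(f)|\le C_0\nu w^{3/2}$.
\item[(I2)] $|U^s_j-f_j|\le C_1\nu\sqrt{w_j}$ at high nodes.
\item[(I3)] $U^s_j\le M$ at low nodes, and $|U^s_j-U^s_k|\le M$ for all $k\sim j$.
\item[(I4)] $|E^s_{jk}|\le\frac12(\phi^s_j+\phi^s_k)$ if $j$ and $k$ are low neighbours.
\end{itemize}
We take $K\ge\max\{10,100C_1^2\}$, so that (I2) implies $|U^s_j-w_j|\le w_j/5$. We take $A\ge K+3$, so that $w\le M$ at low nodes. The four properties hold for $s=0$. Assume them up to $s$, and drop the index $s$.

For $t\in[0,1]$ let $J_t$ be the matrix \eqref{jac} with $\partial_1T$ replaced by $t\partial_1T$. Its coefficients satisfy $\alpha_{jk}\ge-C\eps M^2$, so $\|J_t^{-1}\|_1\le2$. Put
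\[
\delta=-J_t^{-1}F(U),\qquad V=U+\delta,\qquad \phi^+=\Phi(U)+a\delta,\qquad E^+=T(U)+tT'(U)\delta .
\]
These quantities satisfy \eqref{cons}, \eqref{inc} and \eqref{heron}, and for $t=1$ they are the next iterate. We will show that they satisfy (I1)--(I4) whenever
\begin{equation}\label{boot}
t|\delta|\le2(M+w).
\end{equation}
This suffices. Indeed (I1)--(I3) for $U$ and $V$ give $|\delta|\le M+w$. So the set of $t$ for which \eqref{boot} holds is open and closed in $[0,1]$, and it contains $0$.

\medskip\noindent\emph{Step 1: monotonicity.}
For $k\sim j$ and $g=|U_j-U_k|$ we claim that
\begin{equation}\label{key}
g^2\,t|\delta_k|\le CM(U_k|\delta_k|+\sigma_j).
\end{equation}
This is clear if $k$ is a boundary node or if $g\le U_k$. Otherwise $U_j>2U_k$, so $j$ and $k$ are not both high, and $k$ and its neighbours are low. By \eqref{cons} and (I4),
\[
U_k\ge\tfrac12\phi_j-3\phi_k .
\]
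Since $\phi_k\le\Phi(U_k)\le d_1MU_k$, it follows that $\phi_j\le CMU_k$. Hence
\[
g^2\le U_j^2\le C(\phi_j+\sigma_j)\le C(MU_k+\sigma_j),
\]
and \eqref{key} follows because $t|\delta_k|\le4M$.

Now $e=E^+-E=(T(U)-E)+tT'(U)\delta$. The first term is the Taylor remainder of the previous step. By (I3) at levels $s-1$ and $s$ and by \eqref{sig}, it is bounded by $C\eps M(\sigma_j+\sigma_k)$. For the second term we use \eqref{Tb}, \eqref{key} and $d_0U|\delta|\le|\psi|+\sigma$. We obtain
\[
|e_{jk}|\le\zeta(|\psi_j|+|\psi_k|+\sigma_j+\sigma_k),\qquad \zeta=C\eps M .
\]
Since $a\le C(M+1/\eps)$, Lemma \ref{pos} applies with $P=C(M+\eps^{-1/2})$. It yields
\begin{equation}\label{mono}
\psi=\phi^+-\phi\ge\sigma/(2+6a)\ge0 .
\end{equation}
At low nodes this gives $\sigma\le CM\psi$. For low neighbours we then have
\[
|e_{jk}|\le C\eps M^2(\psi_j+\psi_k)\le\tfrac12(\psi_j+\psi_k),
\]
so (I4) persists. If $U_j>0$, then $V_j\ge0$ by \eqref{heron}. If $U_j=0$, then $j$ is not high and $\phi^+_j=0$, so $V_j\ge0$ by \eqref{cons} and (I4).

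\medskip\noindent\emph{Step 2: the potential.}
Put $y=\phi^+-\Phi(f)$, $v=V-f$ and $q_j=q^+_{j,j+1}$. By \eqref{Tb} and \eqref{boot},
\[
|E^+_{jk}|\le C\eps M^2(M+w_j)\le\nu w_j .
\]
Therefore
\begin{equation}\label{qy}
|q_j-(y_j-y_{j+1})|\le(d_1+1)\nu w_j .
\end{equation}
By convexity, $y\le\Phi(V)-\Phi(f)\le d_1(wv_++v_+^2)$. Lemma \ref{bar} gives $y\le C_0\nu w^{3/2}$, with $C_0$ depending only on $d_1$. If $s=0$, then $y=D(f)v$ and the lemma also applies to $-y$. If $s\ge1$, the lower bound follows from \eqref{mono}. This proves (I1).

At a high node,
\[
D(U)v=y+\big[\Phi(f)-\Phi(U)-D(U)(f-U)\big].
\]
Since $U\ge w/2$ and $\nu/\sqrt w\le K^{-1/2}$, we get
\[
|v|\le d_0^{-1}\big(2C_0+d_1C_1^2K^{-1/2}\big)\nu\sqrt w .
\]
This proves (I2) if $C_1=4C_0/d_0$ and $K$ is large.

\medskip\noindent\emph{Step 3: the flux.}
By (I2) and $V\ge0$, we have $q_j-q_{j-1}=-v_j\le C_K\nu\sqrt{w_j}$ at every interior node. Fix $j$ and let $r=\lfloor\sqrt{w_j}\rfloor$. Within distance $r$ of $j$ we have $w\le2w_j$, so
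\[
q_j\ge q_l-C_K\nu w_j\qquad\text{for } j\le l<j+r,\ l\le N .
\]
If $j+r\le N+1$, the mean of these $q_l$ is at most $C\nu w_j$ in modulus, by \eqref{qy} and (I1). Otherwise we take $l=N$, where $q_N=\phi^+_N+E^+_{N,N+1}\ge-2\nu w_j$. In both cases $q_j\ge-C_K\nu w_j$. The same argument on the left of $j$ gives the opposite inequality, so
\[
|q_j|\le C_K\nu w_j .
\]

At low nodes it follows that $0\le V\le C_K\nu^3\le M$ if $A$ is large. This gives (I3) for low nodes and pairs of low neighbours. For high neighbours we use the identity
\begin{multline*}
\phi^+_j-\phi^+_k=D(U_k)(V_j-V_k)+\big(D(U_j)-D(U_k)\big)\delta_j\\
+\big[\Phi(U_j)-\Phi(U_k)-D(U_k)(U_j-U_k)\big].
\end{multline*}
The left side is at most $C_K\nu w_j$ in modulus. Moreover $|U_j-U_k|\le M$, and $|\delta_j|+|U_j-U_k|\le C\nu\sqrt{w_j}$ by (I2). Hence
\[
|V_j-V_k|\le C_K\nu+CK^{-1/2}M\le M
\]
for $K$ and then $A$ large. The induction is complete.

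\medskip\noindent\emph{Step 4: convergence.}
The sequence $\phi^s$ is nondecreasing and bounded, and $U^s$ is bounded. So $\sigma^s\to0$ by \eqref{mono}, and $\delta^s\to0$ by \eqref{sig}. Since
\[
F_j(U^s)=\sum_{k\sim j}\big(\sigma^s_j-\sigma^s_k+T_{jk}(U^s)-E^s_{jk}\big),
\]
we have $\|\delta^s\|_1\le2\|F(U^s)\|_1\le C\|\delta^{s-1}\|_1^2$. The iterates therefore converge quadratically to a zero of $F$.
\end{proof}

\section{Breakdown for larger time steps}\label{sec4}

\subsection{The datum and the first iterate}

In this section $D$ satisfies (H), is $C^2$ near $0$, and has $D''(0)<0$. The datum is the truncated parabola
\begin{equation}\label{parab}
u^{n-1}(x)=\ell\,x\,(1-x/\xi)_+,\qquad 0<\ell\le L,
\end{equation}
which satisfies \eqref{data}. In the original variables, put
\[
\Lambda=\frac{|D''(0)|\,D'(0)^4\,\ell^6\DT^5}{64\,h^4}.
\]
We keep $\Lambda\ge2$ fixed and let $h\to0$, with $\DT\le1$.

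Multiplying $D$ by a constant and dividing $\DT$ by it does not change $F$, so we may assume $D'(0)=2$. We then rescale as in Section \ref{sec2}, with $\nu=\ell\DT/h$. Thus $\eps\nu^6$ is constant and $\nu\to\infty$. For arguments of order $\nu^3$ the rescaled coefficient satisfies
\begin{equation}\label{loc}
D'=2+o(1),\qquad D''=-4\Lambda\nu^{-6}(1+o(1)).
\end{equation}

Let $p=\lfloor(N+1)/2\rfloor$, and write $[i]$ for the node $p+i$. Then $\eps\nu p\le L$, and $\nu/p\to0$ because $\nu=O(h^{-1/3})$. We place the front just beyond the node $p$:
\[
\xi=\big(p+\tfrac18\theta\nu^{-5/2}\big)h,\qquad 1\le\theta\le\Theta,
\]
where $\Theta$ will be chosen later. Estimates written with $O$ and $o$ are uniform in $\theta$ and $\DT$, but may depend on $\Theta$ and $\Lambda$. Constants written $C$ and $c$ are independent of $\Theta$, once $h$ is small enough.

We have $f_p=\frac18\theta\nu^{-3/2}(1+o(1))$. For $0<j<p$, $k\sim j$ and $\rho_j=\min\{j,p-j\}$,
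\[
c\nu\rho_j\le f_j\le C\nu\rho_j,\qquad \Delta f_j=-2\nu h/\xi,\qquad |f_j-f_k|=\nu\big(1+O(\rho_j/p)\big).
\]
The following conditions, for $0<j<p$, will describe the iterates behind the front:
\begin{equation}\label{behind}
U^s_j\ge cw_j,\qquad \phi^s_j\ge-o(w_j^2),\qquad |U^r_j-f_j|\le C\nu^2\quad(0\le r\le s).
\end{equation}

\begin{lemma}\label{first}
The first iterate exists, satisfies \eqref{behind} and vanishes beyond $[1]$. Moreover
\[
U^1_{[0]}=(4+o(1))\nu^3,\qquad U^1_{[1]}=(\theta+o(1))\nu^{3/2},\qquad q^1_{p-1,p}=(4+o(1))\nu^3,
\]
and $\phi^1_p$ and $E^1_{p-1,p}$ are $O(\nu^3)$.
\end{lemma}

\begin{proof}
At $U=f$ we have $\alpha_{jk}=D(f_j)+O(\nu^{-4})$, so $J$ is invertible. Its principal submatrix $\mathcal L$ on $0<j<p$ is an M-matrix. From
\[
\alpha_{jk}-\alpha_{kj}=\tfrac12\big(D'(f_j)+D'(f_k)\big)(f_j-f_k)
\]
and $\Delta f=o(1)$ we get $\mathcal L\mathbf 1=1+o(1)$. Since $\alpha_{kj}=D(f_j)+O(\nu)$, also $\mathcal Lf=(1+o(1))f+O(\nu^2)$. Hence $\mathcal L^{-1}\mathbf 1\le2$ and $\mathcal L^{-1}w=O(w)$. For $0<j<p$,
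\[
-F_j(f)=D(f_j)\Delta f_j+\tfrac12\sum_{k\sim j}\big(D(f_k)-D(f_j)\big)(f_k-f_j)=2\nu^2+O(\nu^2\rho_j/p).
\]
This is at most $C\nu^2$ in modulus and equals $2\nu^2+o(w_j)$. The node $p$ enters these rows only through the term $\alpha_{p,p-1}\delta_p$. So $\delta=\delta^0$ satisfies
\begin{equation}\label{d0}
|\delta_j|\le C\nu^2+O(\nu^{-3/2}|\delta_p|),\qquad
\delta_j=2\nu^2+o(w_j)+O(\nu^{-3/2}|\delta_p|).
\end{equation}
As $\alpha_{p-1,p}=(2+o(1))\nu$, it follows that $q^1_{p-1,p}=(4+o(1))\nu^3+o(|\delta_p|)$.

No flux crosses an edge on whose ends $f$ vanishes. The remaining equations are therefore
\[
\delta_p+\delta_{p+1}=q^1_{p-1,p},\qquad \delta_{p+1}=(2+o(1))f_p\delta_p+O(f_p^2).
\]
They give the stated values, and \eqref{behind} follows from \eqref{d0}. The last assertion follows from \eqref{Tb} and the size of $f_p$.
\end{proof}

\subsection{Elimination of the nodes behind the front}

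In the step from $U^s$ to $U^{s+1}$, the front influences the nodes $0<j<p$ only through the number
\[
z=\psi_p-e_{p-1,p}.
\]
The increment of the flux $q_{p-1,p}$ is $\psi_{p-1}-z$. We now treat $z$ as a parameter, and take norms over $0<j<p$.

\begin{lemma}\label{elim}
Let $1\le s\le3$ and assume \eqref{behind}. For each $z$, the Newton equations at the nodes $0<j<p$ have a unique solution. It satisfies $\|\delta\|_\infty\le C(\nu^2+\nu^{-2}|z|)$ and
\[
\psi_{p-1}-z=\bar\pi+\kappa z,\qquad -o(\nu^3)\le\bar\pi\le C\nu^3,\qquad |\kappa|\le C/\nu ,
\]
with $\bar\pi$ and $\kappa$ independent of $z$. For the homogeneous equations, $\|\delta\|_\infty\le C\nu^{-2}|z|$ and the flux is $\kappa z$. If $z=O(\nu^3)$, then \eqref{behind} holds for $s+1$.
\end{lemma}

\begin{proof}
Let $\tau=1$ for the Newton equations and $\tau=0$ for the homogeneous ones. Redefine $\psi_p=z$ and $e_{p-1,p}=0$. By \eqref{inc},
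\[
\psi_j/a_j-\Delta\psi_j=\tau\sigma_j/a_j-\sum_{k\sim j}e_{jk},\qquad 0<j<p,
\]
where $0\le\sigma\le C\nu^4$ and $cw\le a\le Cw$. On the edges to the left of $p-1$, the differences of $U^{s-1}$ and $U^s$ are $O(\nu^2)$. So \eqref{Tb} gives $\|e\|_\infty=O(\tau+\nu^{-2}\|\delta\|_\infty)$.

Since $w$ is concave on $[0,p]$, we have $w/a-\Delta w\ge c$. The maximum principle yields
\begin{equation}\label{psib}
-|z|-C\|e\|_\infty w\le\psi\le C\tau\nu^4+|z|+C\|e\|_\infty w .
\end{equation}
Using $\delta=(\psi-\tau\sigma)/a$ and absorbing the term with $e$, we obtain
\[
\|\delta\|_\infty+\|\Delta\psi\|_\infty\le C(\tau\nu^2+\nu^{-2}|z|),\qquad \|e\|_\infty=O(\tau+\nu^{-4}|z|).
\]
In particular the system is nonsingular, and its solution is affine in $z$.

Next,
\[
|\psi_{p-r}-z-r(\psi_{p-1}-z)|\le r^2\|\Delta\psi\|_\infty .
\]
With $r=\lceil\nu\rceil$, this and \eqref{psib} give $|\psi_{p-1}-z|\le C(\tau\nu^3+|z|/\nu)$. With $z=0$ and $r=\lceil\sqrt\nu\,\rceil$ they give $\bar\pi\ge-O(\nu^{5/2})$. Finally, if $z=O(\nu^3)$, then $\psi\ge-o(w^2)$ by \eqref{psib}. The lower bound on $U^{s+1}$ follows from \eqref{heron}.
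\end{proof}

\subsection{The singular Jacobian}

\begin{theorem}\label{break}
Let $D$ satisfy {\rm(H)} and be $C^2$ near $0$, with $D''(0)<0$. Given $L>0$, put
\[
C_*=\left(\frac{128}{|D''(0)|\,D'(0)^4L^6}\right)^{1/5}.
\]
For all sufficiently small $h$ and every $\DT\in[C_*h^{4/5},1]$, there are $\ell\in(0,L]$ and $\xi$, with $|\xi-\frac12|\le h$, such that the following holds for the datum \eqref{parab}. The first three Newton iterates exist and are nonnegative, and the linear system for the fourth has no solution.

For the same $\ell$ there is also an open interval of values of $\xi$ for which the third iterate has a negative entry. If $\DT=Kh^{4/5}$ with $K\ge C_*$ fixed, one can take $\ell=L$, for $h$ small depending on $K$.
\end{theorem}

\begin{proof}
Choose $\ell\le L$ so that $\Lambda=2$. For the last assertion take instead $\ell=L$, so that $\Lambda=2(K/C_*)^5$. A hat denotes division by $\nu^3$, and $m_s=\hat q^{\,s}_{p-1,p}$. Thus $m_1=4+o(1)$.

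\medskip\noindent\emph{Step 1: the equations at the front.}
Consider a step from $U=U^s$ to $V=U^{s+1}$, and write $\phi$, $E$, $q$ for the quantities at level $s+1$. Suppose that \eqref{behind} holds, that $U$ vanishes beyond $[s]$, and that $U_{[0]},\dots,U_{[s]}$, $\phi^s_p$ and $E^s_{p-1,p}$ are $O(\nu^3)$. Then $V$ vanishes beyond $[s+1]$, and $\phi_{[s+1]}=0$. At the nodes $[i]$ where $U\ge c\nu^{3/2}$, \eqref{heron} and \eqref{loc} give
\begin{equation}\label{half}
V=(1+o(1))\frac U2+(1+o(1))\frac{\phi}{2U},\qquad\text{so}\qquad \hat V=\frac{\hat U}2+o(1+|\hat\phi|).
\end{equation}
For neighbours $j,k\ge p$ put $g=\hat U_j-\hat U_k$ and $g^+=\hat V_j-\hat V_k$. By \eqref{trap} and \eqref{loc},
\begin{equation}\label{emf}
\partial_1T(U_j,U_k)=-\Lambda g^2+o(1),\qquad
\hat E_{jk}=\Lambda g^2\big(\tfrac23g-g^+\big)+o(1+|\hat V_j|+|\hat V_k|).
\end{equation}

We eliminate the nodes $j<p$ by Lemma \ref{elim}. On the edge $(p-1,p)$ we have $\nabla T=O(1)$, and $\hat\delta_{p-1}=o(1+|\hat z|)$. So $z$ is an affine function of $\phi_{[0]}$, with $\hat z=O(1+|\hat\phi_{[0]}|)$, and
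\[
\hat q_{p-1,p}=m_s+\nu^{-3}\bar\pi+o(1+|\hat\phi_{[0]}|).
\]

Suppose now that $U\ge c\nu^{3/2}$ at all of $[0],\dots,[s]$. There remains a linear system of fixed size for $\hat\phi_{[0]},\dots,\hat\phi_{[s]}$ and $\hat V_{[s+1]}$. Without the $o(\cdot)$ terms it is solved by substitution. First \eqref{half} gives $\hat V_{[0]},\dots,\hat V_{[s]}$, and conservation gives the fluxes and $\hat V_{[s+1]}$. Then $\hat q_{jk}=\hat\phi_j-\hat\phi_k+\hat E_{jk}$ gives the potentials from right to left. This limit system has a bounded inverse. Hence the true system is nonsingular, and its solution is bounded and differs from the limit solution by $o(1)$. In particular $z=O(\nu^3)$, condition \eqref{behind} persists, and
\begin{equation}\label{ms}
m_s-o(1)\le m_{s+1}\le m_s+C .
\end{equation}
We put $b_{s+1}=m_{s+1}-m_s/2$, so that $2-o(1)\le b_{s+1}\le C$.

\medskip\noindent\emph{Step 2: the second and third iterates.}
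Apply Step 1 with $s=1$. On the nodes $[0],[1],[2]$ we get
\[
\hat U^2=(m_1/2,\ 0,\ b_2)+o(1).
\]
On the edge from $[1]$ to $[2]$ we have $g=o(1)$, so $\hat\phi^2_{[1]}=b_2+o(1)$. By \eqref{half},
\[
U^2_{[1]}=(\mu_2+o(1))\nu^{3/2},\qquad \mu_2=\frac{\theta^2+b_2}{2\theta}\ge1 .
\]
So Step 1 applies with $s=2$. On the nodes $[0],\dots,[3]$ it gives
\begin{equation}\label{U3}
\hat U^3=(m_1/4,\ 0,\ b_2/2,\ b_3)+o(1).
\end{equation}
By \eqref{emf}, the flux relations on the last two edges are, up to $o(1)$,
\[
b_3=\hat\phi^3_{[2]}+\Lambda b_2^2\Big(\frac{b_2}6+b_3\Big),\qquad
b_3+\frac{b_2}2=\hat\phi^3_{[1]}-\hat\phi^3_{[2]}-\frac{\Lambda b_2^3}6 .
\]
Adding them and using \eqref{half}, we find
\[
U^3_{[1]}=(\mu_3+o(1))\nu^{3/2},\qquad
\mu_3=\frac{\mu_2^2+2b_3+b_2/2-\Lambda b_2^2b_3}{2\mu_2}.
\]

For $\theta=1$ we have $\mu_2\le b_2$. The numerator is then at most $b_2^2b_3(\frac98-\Lambda+o(1))$, so $U^3_{[1]}<0$. By continuity this persists on an interval of values of $\theta$. On the other hand $\mu_2\ge\theta/2$, and the bounds on $b_2$ and $b_3$ do not depend on $\Theta$. We can therefore fix $\Theta$ so that $\mu_3\ge1$ for $\theta=\Theta$. Let $\theta_0$ be the largest zero of the continuous function $\theta\mapsto U^3_{[1]}$ in $(1,\Theta)$. For $\theta\in[\theta_0,\Theta]$ the iterates $U^1$, $U^2$ and $U^3$ are nonnegative.

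\medskip\noindent\emph{Step 3: a null vector.}
Let $\theta\in[\theta_0,\Theta]$, $J=F'(U^3)$ and $\beta=D(U^3_{[1]})\ge0$. By \eqref{emf} and \eqref{U3},
\[
\alpha_{[1][0]}=\beta+O(1),\qquad
\alpha_{[1][2]}=\beta-\tfrac14\Lambda b_2^2+o(1),\qquad
\alpha_{[4][3]}=-\Lambda b_3^2+o(1).
\]
We prescribe $v_{[1]}=1$ and solve all the equations $(Jv)_j=0$ except the one at $[1]$. Let
\[
\pi_i=\alpha_{[i-1][i]}v_{[i-1]}-\alpha_{[i][i-1]}v_{[i]},\qquad\text{so that}\qquad (Jv)_{[i]}=v_{[i]}+\pi_{i+1}-\pi_i .
\]
For $i=0,2,3$ put $\chi_i=D(U^3_{[i]})v_{[i]}$. At these nodes $U^3\ge c\nu^3$, so $v_{[i]}=o(\chi_i)$ and $\alpha_{[i]k}v_{[i]}=(1+o(1))\chi_i$.

On the left of $[1]$, Lemma \ref{elim} gives $z=(1+o(1))\chi_0$ and $\pi_0=\kappa z$. Hence $\pi_1=\pi_0-v_{[0]}=o(\chi_0)$. Also $\pi_1=(1+o(1))\chi_0-\alpha_{[1][0]}$. These equations determine $\chi_0$ uniquely and give $\pi_1=o(1+\beta)$.

On the right of $[1]$, $v$ vanishes beyond $[4]$. Up to $o(1)$ changes in the coefficients, the equations are $\pi_2=\pi_3=\pi_4=v_{[4]}$ and
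\[
\pi_2=\alpha_{[1][2]}-\chi_2,\qquad \pi_3=\chi_2-\chi_3,\qquad \pi_4=\chi_3+\Lambda b_3^2v_{[4]} .
\]
Their sum is $(3-\Lambda b_3^2)\pi_2=\alpha_{[1][2]}$, and $\Lambda b_3^2-3\ge5-o(1)$. So this part is also uniquely solvable.

The residual $R=(Jv)_{[1]}=1+\pi_2-\pi_1$ is therefore a continuous function of $\theta$, and
\[
R=1-\frac{\beta-\frac14\Lambda b_2^2}{\Lambda b_3^2-3}+o(1+\beta).
\]
At $\theta_0$ we have $\beta=0$ and $R>0$. At $\Theta$ we have $\beta\ge c\nu^{3/2}$ and $R<0$. Hence $R=0$ at some $\theta_*\in(\theta_0,\Theta)$. For this value $Jv=0$ and $\beta=O(1)$.

\medskip\noindent\emph{Step 4: the system is inconsistent.}
Suppose that for $\theta=\theta_*$ the fourth Newton system has a solution $V$. Adding a multiple of $v$, we may assume that $V_{[1]}=0$. Then $\hat\phi_{[1]}=o(1)$. The substitution of Step 1 still applies, with the node $[1]$ known and the flux relation between $[1]$ and $[2]$ set aside. It shows that the potentials $\hat\phi$ are bounded, that \eqref{ms} holds for $s=3$, and that on $[0],\dots,[4]$
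\[
\hat V=(m_1/8,\ 0,\ b_2/4,\ b_3/2,\ b_4)+o(1).
\]
Now add the flux relations on the three edges between $[1]$ and $[4]$. The potentials cancel up to $o(1)$, and \eqref{emf} gives
\[
3b_4+b_3+\frac{b_2}4=\Lambda b_3^2b_4+\frac\Lambda4\,b_2b_3\Big(b_3-\frac{b_2}2\Big)+o(1).
\]
Since $b_3\ge m_2/2-o(1)\ge b_2/2$, this implies $(\Lambda b_3^2-3)b_4\le\frac32b_3+o(1)$. That is impossible, because $\Lambda\ge2$ and $b_3,b_4\ge2-o(1)$.
\end{proof}

\begin{remark}\rm
The iterates that precede the breakdown are nonnegative. So the breakdown does not depend on how $D$ is defined for negative arguments, and clipping negative values does not prevent it. It also affects nearby data. For any bound, there is an interval of values of $\xi$ on which the fourth iterate is either undefined or exceeds that bound in norm. Otherwise a limit of bounded solutions would solve the inconsistent system.
\end{remark}

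\section{Conclusions and future developments}\label{sec5}

In one dimension, for coefficients satisfying (H) and nonnegative Lipschitz data, the restriction $\DT\le Ch$ can be relaxed to $\DT\le ch^{4/5}$, and no smaller exponent is valid for the whole class. For each coefficient that is $C^2$ near $0$ with $D''(0)<0$, the threshold is determined up to a constant factor. By Remark \ref{kirch}, the obstruction is due entirely to the arithmetic mean.

Several questions remain. We have assumed the Lipschitz bound at the previous time level, and have not studied its propagation or bounded the number of iterations. The example does not cover $D''(0)>0$ or data without corners, and (H) excludes the porous medium equation with $m\ne2$. Both proofs are one-dimensional, and the exponent may be different in the plane. It would also be useful to know how accurately the linear systems must be solved for Theorem \ref{conv} to remain valid.

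\begin{thebibliography}{99}

\bibitem{B} {\sc Brenner, K.} (2024) On global and monotone convergence of the preconditioned Newton's method for some mildly nonlinear systems. In {\em Domain Decomposition Methods in Science and Engineering XXVII}. Springer.

\bibitem{BC} {\sc Brenner, K. \& Canc\`es, C.} (2017) Improving Newton's method performance by parametrization: the case of the Richards equation. {\em SIAM J. Numer. Anal.}, {\bf 55}, 1760--1785.

\bibitem{CZ} {\sc Casulli, V. \& Zanolli, P.} (2010) A nested Newton-type algorithm for finite volume methods solving Richards' equation in mixed form. {\em SIAM J. Sci. Comput.}, {\bf 32}, 2255--2273.

\bibitem{DSS} {\sc Donatelli, M., Semplice, M. \& Serra-Capizzano, S.} (2009) Multigrid and preconditioning strategies for implicit PDE solvers for degenerate parabolic equations. arXiv:0907.2600.

\bibitem{JMP1} {\sc Javed, A., Mitra, K. \& Pop, I. S.} (2025) Robust, fast, and adaptive splitting schemes for nonlinear doubly-degenerate diffusion equations. arXiv:2508.07420.

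\bibitem{JMP2} {\sc Javed, A., Mitra, K. \& Pop, I. S.} (2026) An adaptive, space-time discretized linear iterative scheme for doubly-degenerate parabolic problems. arXiv:2607.05714.

\bibitem{OR} {\sc Ortega, J. M. \& Rheinboldt, W. C.} (1970) {\em Iterative Solution of Nonlinear Equations in Several Variables}. New York: Academic Press.

\bibitem{PH} {\sc Papadopoulos, I. P. A. \& Hinterm\"uller, M.} (2026) Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622.

\bibitem{RPK} {\sc Radu, F. A., Pop, I. S. \& Knabner, P.} (2006) Newton-type methods for the mixed finite element discretization of some degenerate parabolic equations. In {\em Numerical Mathematics and Advanced Applications}. Berlin: Springer, pp. 1192--1200.

\bibitem{RW} {\sc Reisinger, C. \& Witte, J. H.} (2012) On the use of policy iteration as an easy way of pricing American options. {\em SIAM J. Financial Math.}, {\bf 3}, 459--478.

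\bibitem{SMPS} {\sc Smeets, R. K. H., Mitra, K., Pop, I. S. \& Sonner, S.} (2024) Robust time-discretisation and linearisation schemes for singular and degenerate evolution systems modelling biofilm growth. arXiv:2404.00391.

\bibitem{V} {\sc V\'azquez, J. L.} (2007) {\em The Porous Medium Equation: Mathematical Theory}. Oxford: Oxford University Press.

\end{thebibliography}

\end{document}
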